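\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{The Exact Smoothness Threshold for Lipschitz Superpositions and Deep Kolmogorov--Arnold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which smoothness classes on $[0,1]^n$ consist of finite superpositions of addition and Lipschitz functions of $k<n$ variables. First, the H\"older--Zygmund class of order $r$ has this property if and only if $r>n/k$. Thus the bound in Vitushkin's 1954 theorem on Hilbert's thirteenth problem is sharp for Lipschitz superpositions, for all $n$ and $k$. Second, the anisotropic class of orders $(r_1,\dots,r_n)$ has it if and only if $\min_i r_i>1$ and $\sum_i1/r_i<k$. Third, the class of dominating mixed smoothness $r$ has it if and only if $r>1$, in every dimension. All three statements are cases of one criterion. For $k=1$ the criterion says exactly when a class is represented, without error, by Kolmogorov--Arnold Networks (KANs) of fixed size and finite layer-wise Lipschitz product. The proof runs infinitely many scales through finitely many Lipschitz functions, and it stores data in them at the rate allowed by metric entropy, up to an arbitrarily small loss in the exponent.
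\end{abstract}

\section{Introduction}

Kolmogorov and Arnold \cite{kolmogorov,arnold} answered the continuous form of Hilbert's thirteenth problem by showing that every continuous function on $[0,1]^n$ can be written as
\begin{equation}\label{eq:KA}
f(x)=\sum_{q=0}^{2n}\Phi_q\Bigl(\sum_{p=1}^n\varphi_{q,p}(x_p)\Bigr).
\end{equation}
The theorem gives no Lipschitz bound on the outer functions, even for smooth $f$. This roughness is the standard objection to using \eqref{eq:KA} in computation \cite{girosi}. Liu et al.\ \cite{liu} proposed KANs in the hope that deeper superpositions would have more regular components. Tankman \cite{tankman} bounded the layer-wise Lipschitz product for functions that are given as a finite computation tree over suitable operations. This leaves the question of which functions have a finite Lipschitz representation in the first place.

There are two classical obstructions. A superposition of Lipschitz functions is Lipschitz. And by Vitushkin's theorem \cite{vitushkin54}, if $r<n/k$ then some function of $n$ variables and smoothness $r$ is not a superposition of Lipschitz functions of $k$ variables. Kolmogorov's proof of the latter compares metric entropies \cite{KT}. We show that regularity and entropy are the only obstructions. For example, every $C^{3/2+\varepsilon}$ function of three variables is a superposition of Lipschitz functions of two variables, and some $C^{3/2}$ function is not.

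\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item We give a necessary and sufficient condition for a class of H\"older type to consist of Lipschitz superpositions of arity $k$ (Theorem~\ref{thm:main}).
\item We show that infinite multiscale series with tabulated coefficients collapse to finite superpositions, with an arbitrarily small loss in the exponent (Proposition~\ref{prop:table}).
\item We extend Vitushkin's obstruction to the critical exponent, where the two entropies have the same order (Proposition~\ref{prop:lower}).
\item We find the exact smoothness that the nodes of a computation tree need for an exact KAN with dimension-free Lipschitz product (Corollary~\ref{cor:tree}).
\end{enumerate}

\paragraph{Related work.}
Fridman \cite{fridman} showed that the inner functions in \eqref{eq:KA} can be Lipschitz, with merely continuous outer functions; see also Kahane \cite{kahane}. Vitushkin and Henkin \cite{VH} showed that they cannot be $C^1$. The survey \cite{vitushkin04} covers this history. Schmidt-Hieber \cite{schmidt} transfers H\"older regularity of $f$ to an outer function by using a discontinuous inner function. Density theorems for Lipschitz-constrained networks \cite{goujon,murari} let the size grow with the accuracy, whereas here the size is fixed and the error is zero.

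We borrow three ideas: several families of intervals with different gaps, from Kolmogorov; flat pieces inserted at every scale, from Fridman; and tables of Taylor coefficients, as in the approximation theory of deep networks \cite{yarotsky}.

\section{Preliminaries}

\subsection{Superpositions and KANs}

Throughout, $1\le k<n$.

\begin{definition}
The class $\cS_k$ is the smallest class of functions on a given cube in $\R^n$ that contains the coordinates, is closed under addition, and contains $\varphi(f_1,\dots,f_k)$ whenever $f_1,\dots,f_k\in\cS_k$ and $\varphi:\R^k\to\R$ is Lipschitz. We call $\varphi$ a \emph{gate}. A family lies \emph{uniformly} in $\cS_k$ if the number of operations and the Lipschitz constants are bounded over the family.
\end{definition}

Since $t^2$ is Lipschitz on bounded intervals, polarization shows that $\cS_k$ is an algebra.

A KAN is a finite composition of layers $x_{l+1,j}=\sum_i\varphi_{l,i,j}(x_{l,i})$. We allow arbitrary univariate edge functions. Its layer-wise Lipschitz product \cite{tankman} is $P=\prod_l\max_{i,j}\Lip(\varphi_{l,i,j})$. After inserting identity edges, $\cS_1$ is the class of functions computed exactly by KANs with Lipschitz edges.

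\subsection{Definitions for the main theorem}

Fix a smooth even $\phi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $l\in\Z_{\ge0}^n$, let $\Delta_l$ be the Fourier multiplier whose symbol is the product over $i$ of $\phi(\xi_i)$ if $l_i=0$, and of $\phi(2^{-l_i}\xi_i)-\phi(2^{1-l_i}\xi_i)$ otherwise. Frequencies refer to $e^{2\pi i\xi\cdot x}$.

\begin{definition}
Let $\mu$ be a norm on $\R^n$. The class $\cH^\mu$ consists of the restrictions to $[0,1]^n$ of bounded continuous $f:\R^n\to\R$ with
\[
\norm f_\mu:=\sup_l2^{\mu(l)}\norm{\Delta_lf}_\infty<\infty .
\]
The \emph{critical norm} for arity $k$ is $m_k(l)=\max\{|l|_\infty,\ |l|_1/k\}$.
\end{definition}

We write $\cC^r=B^r_{\infty,\infty}$ for the H\"older--Zygmund class, which is $C^r$ for non-integer $r$. It is contained in $\cH^\mu$ for $\mu=r|l|_\infty$. The anisotropic class, with smoothness $r_i$ in $x_i$, is contained in $\cH^\mu$ for $\mu=\max_ir_i|l_i|$. The class of dominating mixed smoothness $r$ is $\cH^\mu$ for $\mu=r|l|_1$.

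\subsection{Distinction: finite product and small product}\label{sec:dist}

An edge $\varphi$ with $\Lip(\varphi)\le q$, where $q$ is a positive integer, can be replaced by $q$ parallel edges $\varphi/q$ followed by a summing layer. So every KAN with Lipschitz edges can be given $P\le1$ at a cost in size. For this reason we control the size and the Lipschitz constants together.

\section{A lattice-adapted staircase}

The gates will be built from staircases that pause near every point of a sequence of lattices and take lattice values there. Let $K\ge3$ and $R\ge1$ be integers. Powers of $K$ always have integer exponents.

\begin{lemma}\label{lem:stair}
Let $p_1>r_1\ge p_2>r_2\ge\cdots$ be powers of $K$ with $\sum r_i/p_i\le1/8$, and let $p_1$ be small enough in terms of $R$. Let $X:[0,1]\to[0,1]$ be increasing, with $|X(t)-X(t')|\ge p_1|t-t'|$. Then there is a probability density $\varrho\le2$ on $[0,1]$ that vanishes within distance $r_i$ of $p_i\Z$ for every $i$ and satisfies
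\[
\int_0^tX^m\varrho\in p_i^{2R+2}\Z\qquad(t\in p_i\Z\cap[0,1],\ 0\le m\le R).
\]
\end{lemma}

\begin{proof}
Let $\Gamma\subset[0,1]$ be the set of points at distance more than $r_i$ from $p_i\Z$ for all $i$. A cell $J$ of the $p_i$-grid that meets $\Gamma$ has $|J\cap\Gamma|\ge3p_i/4$, because the neighbourhoods removed at earlier indices are unions of such cells.

Let $\pi$ be a polynomial of degree at most $R$ whose largest coefficient has modulus $1$. By the Remez inequality, $\{|\pi|<\varepsilon\}\cap[0,1]$ is a finite union of intervals of total length $O(\varepsilon^{1/R})$. Its preimage under $X$ has measure $O(\varepsilon^{1/R}/p_1)$. Hence
\[
\int_{J\cap\Gamma}|\pi(X)|\ge c\,p_i(p_1p_i)^R\ge c\,p_i^{2R+1}.
\]
By duality, any changes of size at most $q_i=p_i^{2R+2}$ in the $R+1$ moments $\int_JX^m\varrho$ can be made by adding to $\varrho$ a function of size $O(p_i)$ supported in $J\cap\Gamma$.

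Start with $\varrho=1_\Gamma/|\Gamma|$. At step $i$, round the moments of all $p_i$-cells that meet $\Gamma$ up or down to multiples of $q_i$. For $i=1$, do this so that the total mass stays $1$. For $i>1$, preserve the sums over each $p_{i-1}$-cell, which are already multiples of $q_i$. The corrections add up to $O(p_1)$ in the supremum norm, and the limit is the required density.
\end{proof}

\section{Main theorem}

\subsection{A primitive block for series of tables}

If $1/h$ is an integer, we index the cells $hc+[0,h]^n$ by $c\in\{-1,\dots,1/h-1\}^n$. An \emph{address of step $D$} is a map
\[
w(c)=\sum_{i=1}^nw_i(c_i)\in\Z^k,\qquad w_i(0)=0,\quad |w_i(c_i+1)-w_i(c_i)|_\infty\le D,
\]
with $\Z^k$-valued summands.

\begin{proposition}[Table series]\label{prop:table}
Let $R\ge1$ be an integer and let $\theta>0$. There are integers $K,A,N_0\ge2$ with the following property. Let $N$ be a positive multiple of $N_0$ and put $h_j=K^{-NA^j}$. For each $j\ge1$ and each cell $c$ of side $h_j$ there are a point $x_c$ in the cell, whose $i$-th coordinate depends only on $c_i$, and a function $\zeta_{j,c}$, such that:
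\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $\sum_c\zeta_{j,c}=1$ on $[0,1]^n$, $\zeta_{j,c}$ is supported in $h_jc+[0,2h_j]^n$, and $\norm{\partial^\gamma\zeta_{j,c}}_\infty=O(h_j^{-|\gamma|})$ for $|\gamma|\le R$.
\item Suppose that for each $j$ the numbers $\alpha_{j,c}\in h_j^{R+1}\Z$ depend on $c$ only through an address of step $D_j\in[1,h_j^{-n}]$ and through labels $t_1(c_1),\dots,t_n(c_n)$, each taking at most $h_j^{-1/A}$ values. If $D_j|\alpha_{j,c}|\le h_j^{1+\theta}$ and $|\gamma|<R$, then
\begin{equation}\label{eq:series}
\sum_{j\ge1}\sum_c\alpha_{j,c}\,y^\gamma\zeta_{j,c}\in\cS_k,\qquad\text{where } y=\frac{x-x_c}{Kh_j},
\end{equation}
uniformly in the coefficients, addresses and labels.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec:verify}. When $D_j=O(1)$, a table can hold about $h_j^{-k}$ numbers of size $h_j^{1+\theta}$. A Lipschitz function of $k$ variables can hold about $h_j^{-k}$ independent numbers of size $h_j$. The sharp threshold comes from the freedom to take $\theta$ arbitrarily small, however large $R$ is.

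We use several of the sequences $(h_j)$ at once. Given an integer $Q\ge1$, let $N$ run over the multiples of $N_0$ in $[QN_0,AQN_0)$, and merge these finitely many sequences into $H_1>H_2>\cdots$. Then $H_\nu$ decreases doubly exponentially, and
\begin{equation}\label{eq:merge}
H_{\nu+1}\ge H_\nu^{1+1/Q}.
\end{equation}
We also use the following consequence of (a) and the Leibniz rule at one scale $h$. Let $R_0\le R$. If $|\partial^\gamma(g-\pi_c)|\le Eh^{-|\gamma|}$ on $[0,1]^n\cap\operatorname{supp}\zeta_c$ for all $c$ and $|\gamma|\le R_0$, then on $[0,1]^n$
\begin{equation}\label{eq:blend}
\Bigl|\partial^\gamma\Bigl(g-\sum_c\pi_c\zeta_c\Bigr)\Bigr|=O(Eh^{-|\gamma|})\qquad(|\gamma|\le R_0).
\end{equation}

\subsection{The threshold}

\begin{theorem}[Exact threshold]\label{thm:main}
Let $1\le k<n$ and let $\mu$ be a norm on $\R^n$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
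\item If $\mu(l)>m_k(l)$ for every nonzero $l\in[0,\infty)^n$, then the unit ball of $\cH^\mu$ lies uniformly in $\cS_k$.
\item Otherwise some $f\in\cH^\mu$ does not belong to $\cS_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is Proposition~\ref{prop:lower} below. For (i), we write $f$ as boundedly many table series plus a very smooth remainder. Put $R_0=2n+4$.

\paragraph{Smooth remainders.}
We first show that bounded subsets of $W^{R_0,\infty}([0,1]^n)$ lie uniformly in $\cS_k$. Use Proposition~\ref{prop:table} with $R=R_0$ and $\theta=1$, and take $Q=1$. Let $g_1$ be the given function. Given $g_\nu$, take for each cell $c$ of side $H_\nu$ its Taylor polynomial of degree $R_0-1$ at a point of that cell in $[0,1]^n$. Express it in the variable $y$, round its coefficients to $H_\nu^{R_0+1}\Z$, and call the result $\pi_c$. Put $g_{\nu+1}=g_\nu-\sum_c\pi_c\zeta_c$. By \eqref{eq:blend} and induction,
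\[
\norm{g_{\nu+1}}_{W^{R_0,\infty}}\le C^{\nu},\qquad\norm{g_{\nu+1}}_\infty\le C^{\nu}H_\nu^{R_0}.
\]
So $g_1$ is the sum of the subtracted terms. For $\nu\ge2$, equivalence of norms on polynomials and \eqref{eq:merge} bound the coefficients of $\pi_c$ by $O(C^\nu H_{\nu-1}^{R_0})=O(C^\nu H_\nu^{n+2})$. The scalar address $\sum_ic_i(2/H_\nu)^{i-1}$ determines $c$ and has step $(2/H_\nu)^{n-1}$. Thus (b) applies to all but boundedly many $\nu$. The remaining terms are finite sums of products of univariate Lipschitz functions.

\paragraph{Grouping the frequencies.}
Let $\norm f_\mu\le1$. By compactness, $\mu\ge(1+4\theta)m_k$ on $[0,\infty)^n$ for some $\theta\in(0,1)$. Choose $Q$ with
\[
(1+4\theta)\frac{1-3n/Q}{1+1/Q}\ge1+3\theta .
\]
Apply Proposition~\ref{prop:table} with this $\theta$ and with $R=(R_0+1)Q$. Put $L_\nu=\log_2(1/H_\nu)$. Assign to $l\in\Z^n_{\ge0}$ the least $\nu$ with $m_k(l)\le(1-3n/Q)L_\nu$, and the vector $q\in\{0,\dots,Q\}^n$ with $q_i=\lceil Ql_i/L_\nu\rceil$. Let $g_{\nu,q}$ be the sum of the corresponding $\Delta_lf$, so that $f=\sum g_{\nu,q}$. Terms with bounded $\nu$ go into the smooth remainder.

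Fix a nonempty group with $\nu$ large, and write $g=g_{\nu,q}$, $h=H_\nu$, $L=L_\nu$. Minimality of $\nu$ and \eqref{eq:merge} give $\norm g_\infty\le(L+1)^nh^{1+3\theta}\le h^{1+2\theta}$. Put $d_i=\lfloor(q_i+1)L/Q\rfloor$. Since $d_i\le l_i+2L/Q$ for $l$ in the group,
\begin{equation}\label{eq:depths}
\max_id_i\le\lfloor L\rfloor,\qquad\sum_id_i\le k\lfloor L\rfloor .
\end{equation}
The frequencies of $g$ satisfy $|\xi_i|\le4\cdot2^{d_i}h^{1/Q}$. Bernstein's inequality gives
\begin{equation}\label{eq:bernstein}
\norm{\partial^\gamma g}_\infty\le C_\gamma\,2^{\gamma\cdot d}h^{|\gamma|/Q}h^{1+2\theta}.
\end{equation}
Suppose that $\pi_c$ agrees with the Taylor polynomial of $g$ at $x_c$ of degree $R-1$, up to errors $O(h^{R+1})$ in its coefficients in $y$. Since $2^{d_i}h\le1$, we may use \eqref{eq:blend} with $E=O(h^{R/Q})=O(h^{R_0+1})$. So $g-\sum_c\pi_c\zeta_c$ has norm $O(h)$ in $W^{R_0,\infty}$. These errors are summable and also go into the smooth remainder. It remains to choose the coefficients of $\pi_c$ as sums of boundedly many arrays satisfying (b).

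\paragraph{Compressing the coefficients.}
Put $z_i=(1+x_{c,i})/3\in[0,1)$, and write $2^{d_i}z_i=b_i+p_i$ with $b_i\in\Z$ and $0\le p_i<1$. Let $R'=(R+1)Q$. By \eqref{eq:bernstein} and Taylor expansion in $p$,
\[
\frac{(Kh)^{|\gamma|}}{\gamma!}\partial^\gamma g(x_c)=\sum_{|\gamma'|<R'}T_{\gamma,\gamma'}(b)\,p^{\gamma'}+O(h^{R+1}),\qquad T_{\gamma,\gamma'}=O(h^{1+2\theta}).
\]
Expand each $p_i$ in base $V=\lfloor h^{-1/(2AR')}\rfloor$. Boundedly many digits give accuracy $h^{R+1}$. Multiplying out gives boundedly many terms, each depending only on $b$ and on at most $R'$ digits. Round each term towards zero to $h^{R+1}\Z$. The digits used by a term serve as its labels; they take at most $h^{-1/(2A)}$ values. It now suffices to recover $b$ from an address of bounded step.

\paragraph{Addressing.}
The integer $b_i$ consists of the binary digits of $z_i$ of depths $1,\dots,d_i$. We pack these $n$ strings into $k$ registers with places $1,\dots,\lfloor L\rfloor$, where place $s$ has weight $2^{\lfloor L\rfloor-s}$. We fill the registers in order by McNaughton's wrap-around rule \cite{mcnaughton}. If a string does not fit, its last digits fill the current register and its first digits open the next one. By \eqref{eq:depths}, everything fits, each string is cut into at most two runs, and a digit of depth $t$ occupies a place $s\ge t$.

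A run with depths $t+1,\dots,t'$ that ends at place $s\ge t'$ contributes
\[
2^{\lfloor L\rfloor-s}\bigl(\lfloor2^{t'}z_i\rfloor-2^{t'-t}\lfloor2^tz_i\rfloor\bigr)
\]
to its register. On a set where $\lfloor2^tz\rfloor$ has fixed parity, this integer is a $2^{t+1}$-Lipschitz function of $z$. Split the values of each $c_i$ into boundedly many sets according to the relevant parities. On each set the contribution is $O(1/h)$-Lipschitz in $z_i$, hence $O(1)$-Lipschitz in $c_i$. Extend it to all $c_i$ by interpolation and rounding, and subtract its value at $0$.

This gives an address of step $O(1)$ that determines $b$ on a chosen product of parity sets. We include the indicator of each set in the corresponding label and put the coefficient equal to zero off the product. For large $\nu$ all hypotheses of (b) hold, and only boundedly many series are needed.
\end{proof}

\begin{corollary}[Table of thresholds]\label{cor:classes}
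Each class below is contained in $\cS_k$ if and only if the stated condition holds.
\begin{center}
\begin{tabular}{ll}
\toprule
Class & Condition\\
\midrule
Isotropic, $\cC^r$ & $r>n/k$\\
Anisotropic, orders $(r_1,\dots,r_n)$ & $\min_ir_i>1$ and $\sum_i1/r_i<k$\\
Dominating mixed smoothness $r$ & $r>1$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
Each condition says that $\mu>m_k$ for the associated norm. For necessity, use Proposition~\ref{prop:lower}. Its counterexample is a lacunary sum of bounded functions with frequencies of order $2^{l^j_i}$, multiplied by $2^{-\mu(l^j)}$. By the Littlewood--Paley descriptions of the three classes, it lies in the class itself.
\end{proof}

\begin{corollary}[Computation trees]\label{cor:tree}
Let $r>s\ge2$. Suppose that $f:[0,1]^n\to\R$ is computed by a tree with $N\ge1$ internal nodes, each an operation $[0,1]^s\to[0,1]$ from a fixed bounded subset of $\cC^r$. Then $f$ is computed exactly by a KAN of depth $O(N)$ and width $n+O(N)$ with $P\le1$. The constants do not depend on $n$. For $r\le s$ this fails already when $N=1$.
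\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} and Section~\ref{sec:dist} give a block of bounded size with $1$-Lipschitz edges for each node. As in \cite{tankman}, run the blocks in succession and carry the other values on identity edges. The last assertion is part of Corollary~\ref{cor:classes}.
\end{proof}

\subsection{A lower bound at the critical exponent}

At the threshold, a direct comparison of entropies is inconclusive. We use the fact that each individual Lipschitz function is almost affine at most places on small scales.

\begin{lemma}\label{lem:net}
Fix a cube in $\R^k$, a constant $\Lambda$ and $\kappa>0$. For small $\varepsilon$ there is a family $\mathcal N_\varepsilon$ of at most $2^{\kappa\varepsilon^{-k}}$ functions with this property: each $\Lambda$-Lipschitz $\varphi:\R^k\to\R$ is within $C\varepsilon$ of a member of $\mathcal N_\varepsilon$ on the cube, for all $\varepsilon<\varepsilon_0(\varphi)$. Here $C$ depends only on $k$ and $\Lambda$.
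\end{lemma}

\begin{proof}
Cover the cube by grid cubes of side $G\varepsilon$, where $G$ is a large integer. Call one good if $\varphi$ is within $\varepsilon$ of an affine function on it. By the theorems of Rademacher and Egorov, the proportion of bad cubes tends to $0$, so it is eventually below $G^{-k}$.

Record which cubes are bad, and record the values at all corners, rounded to $\varepsilon\Z$. Recording successive differences costs $O(\log G)$ bits per cube, and the first value costs $O(\log(1/\varepsilon))$ bits. On good cubes use multilinear interpolation. On bad cubes record the rounded values on the $\varepsilon$-grid, at a cost of $O(G^k)$ bits each. The total is $O(G^{-k}\log G)\,\varepsilon^{-k}$ for small $\varepsilon$.
\end{proof}

\begin{proposition}\label{prop:lower}
If $\mu(l)\le m_k(l)$ for some nonzero $l\in[0,\infty)^n$, then $\cH^\mu\not\subset\cS_k$.
\end{proposition}

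\begin{proof}
For large $j$ put $l^j=\lfloor2^jl\rfloor$ and $\varepsilon_j=2^{-\mu(l^j)}$. We take $f=\sum_j\varepsilon_jg_j$. The $g_j$ will be uniformly bounded, independent of $x_i$ when $l_i=0$, and with spectrum in $2^{l^j_i}\le|\xi_i|\le2^{l^j_i+1}$ when $l_i>0$. Then $f\in\cH^\mu$. Products below run over the $i$ with $l_i>0$.

Suppose first that $\mu(l)\le|l|_\infty$, and say $|l|_\infty=l_1$. Take $g_j=\prod_i\cos(2\pi2^{l^j_i}x_i)$. The numbers $\varepsilon_j2^{l_1^j}$ are bounded below. By the Riemann--Lebesgue lemma, $f(\cdot,0,\dots,0)$ is not Lipschitz on $[0,1]$.

Suppose now that $\mu(l)\le|l|_1/k$. Choose a real Schwartz function $\psi$ with $\psi(0)=1$ and spectrum in $1\le|\xi|\le2$. Put
\[
g_j(x)=\sum_c\pm\prod_i\psi(2^{l^j_i}x_i-Gc_i),\qquad0\le Gc_i\le2^{l^j_i},
\]
with independent uniform signs and a large constant $G$. There are $N_j\ge c_0\varepsilon_j^{-k}$ signs at level $j$. For $G$ large, different sign patterns give functions $g_j$ at distance at least $1$ on $[0,1]^n$. Conditioning on the other levels shows that $f$ is within $\varepsilon_j/3$ of any given function with probability at most $2^{-N_j}$.

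Fix a superposition scheme and an integer bound for its Lipschitz constants and intermediate values. Replacing its gates by members of $\mathcal N_\varepsilon$, taken on a slightly larger cube, changes the output by at most $C'\varepsilon$. The constant $C'$ does not depend on $\kappa$. Take $\varepsilon=\varepsilon_j/(3C')$, and take $\kappa$ so small that at most $2^{N_j/2}$ outputs arise. If $f$ is represented by this scheme within this bound, then it is within $\varepsilon_j/3$ of one of these outputs for all large $j$. This has probability zero. There are countably many schemes and bounds, so $f\notin\cS_k$ almost surely.
\end{proof}

\section{Verification of Proposition~\ref{prop:table}}\label{sec:verify}

Each gate will be a sum $\varphi=\sum_j\varphi_j$ of periodic functions with summable Lipschitz constants, and each signal a sum $S=\sum_jS_j$. The difficulty is to keep the levels from interfering. Coarser signals will be periods of $\varphi_j$, and finer signals will fall into its flat pieces. The last gate has no flat pieces, but the interference it creates is polynomial and can be subtracted.

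We work on $[-1,2]^n$. We write $S_{<j}=\sum_{i<j}S_i$, and similarly $S_{\le j}$ and $S_{\ge j}$. We put $\D_u\varphi(s)=\varphi(s+u)-\varphi(s)$, where the shift is in the first coordinate if $s\in\R^k$. All bounds are uniform in the coefficients, addresses and labels.

\subsection{Scales, boxes and gates}

\paragraph{Constants.}
Put $m_0=8^{n-1}$ and $M=4m_0+1$. Fix a finite set $\mathcal L$ of integer linear forms on $\R^n$ whose powers span the homogeneous polynomials of each degree below $R$. Let $K$ be odd and larger than $100$, $M+R+2$ and $16\max_{\ell\in\mathcal L}|\ell|_1$. Put
\[
\eta_j=h_j^\delta,\qquad\rho_j=\eta_jh_j,\qquad\lambda_j=h_j/K .
\]
The symbol $\LL_j$ denotes a lattice $h_j^C\Z$. The integer $C$, its \emph{height}, is enlarged boundedly many times and depends only on $n$ and $R$. We choose $1/\delta$ to be a large integer depending on $n,R,\theta$. We then choose $A$ so large that $\eta_j\le h_{j-1}^C$ for every exponent $C=C(n,R)$ needed below. Finally $N_0$ is a large multiple of $1/\delta$. In particular,
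\begin{equation}\label{eq:lattices}
\LL_{j-1}\subset\eta_j\Z\subset Kh_j\Z .
\end{equation}
An \emph{amplitude} is a sequence $a_j$ of powers of $K$ with $h_j^{n+3}\le a_j\le\eta_j^2h_j$.

\paragraph{Colours.}
In one dimension, at level $j\ge1$, put
\[
I_c^\alpha=[\,ch_j-\alpha\lambda_j,\ (c+1)h_j+(R+1+\alpha)\lambda_j\,]\qquad(0\le\alpha\le M).
\]
The interval $I_c=I_c^M$ lies in $((c-1)h_j,(c+2)h_j)$. It will receive a colour $(e,a)$, where $e=c\bmod K$ and $0\le a\le8$.

Each point $z\in\lambda_j\Z$ has a \emph{zone} $[z-\rho_j,z+\rho_j]$. The point and its zone \emph{carry} the colours of the level-$j$ intervals that contain $z$. In addition, the point $ch_j+a\lambda_j$ with $0\le a\le8$ carries the colour $(c-3\bmod K,\,a)$. So a zone carries at most four colours. Between any two consecutive intervals of residue $e$ there is a zone of each colour $(e,a)$.

We colour by induction on $j$. The \emph{owner} of a closed cell of the $\rho_{j-1}$-grid is the zone of highest level below $j$ that contains it, if there is one. An interval $I_c$ of level $j$ meets at most two such cells. Give it a colour carried by neither owner. This excludes at most eight of the nine choices.

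Fix one colour for each coordinate. From now on, \emph{intervals} have these colours. A \emph{box} $B=\prod I_{c_i}$ is a product of intervals of one level, and $B^\alpha=\prod I^\alpha_{c_i}$. There are boundedly many choices of colours, so it suffices to prove \eqref{eq:series} with the sum restricted to boxes.

A one-dimensional \emph{block} of level $j$ is the union of the level-$j$ intervals whose left endpoints lie in one half-open cell of the $\rho_{j-1}$-grid. In several dimensions, blocks are products of these. A block is so small that it meets at most one box of each lower level.

\paragraph{Flat sequences.}
Call a sequence of functions $(S_j)$ \emph{flat} if $S_j$ is constant, with value in $\LL_{t-1}$, on every block of every level $t>j$. If a flat $S_j$ vanishes outside the level-$j$ boxes, we may multiply it on each box by an element of $\LL_j$ and it stays flat. We shall use the following observation three times.

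\begin{itemize}[leftmargin=2.5em]
\item[(N)] Consider several flat sequences whose $j$-th terms vanish outside the level-$j$ boxes. Suppose that at each point and each level $j$, at most one of the values $S_j$ lies outside $\LL_j$. Then at each point and each level $t$, at most one of the values $S_{<t}$ lies outside $\LL_{t-1}$. If the point lies in a level-$t$ box, none does.
\end{itemize}
To see this, apply flatness at the last level below $t$ at which the point lies in a box.

Apply Lemma~\ref{lem:stair} with $X(s)=s$ and the pairs $(p,r)=(\lambda_t/\rho_j,\rho_t/\rho_j)$, $t>j$. Integrating the density and rescaling gives a nondecreasing step $E_j$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\rho_j,\infty)$. It is $2/\rho_j$-Lipschitz. On every zone of level $t>j$ it is constant, with value in $\LL_t$. A \emph{simple} function of level $j$ is an integer combination of $1$ and of steps $E_j(\cdot-z)$, where the points $z\in\lambda_j\Z$ carry the chosen colour.

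\begin{lemma}\label{lem:simple}
Every sequence of simple functions of levels $1,2,\dots$ is flat.
\end{lemma}

\begin{proof}
Let $t>j$, and let $J$ be a $\rho_{t-1}$-cell that meets an interval of level $t$. If $J$ is not in the zone of $z$, then $E_j(\cdot-z)$ is identically $0$ or $1$ on $J$. Otherwise $J$ has an owner. The owner does not carry our colour, so its level lies strictly between $j$ and $t$. The step is therefore constant on $J$, with value in $\LL_{t-1}$. A block is covered by at most two adjacent such cells.
\end{proof}

Using the zones between consecutive intervals, we extend an address $w$ of step $D$ from the level-$j$ boxes to a sum of simple functions of the coordinates. The extension, also written $w$, has size $O(D/h_j)$ and Lipschitz constant $O(D/\rho_j)$.

\paragraph{Profiles.}
Given a height $C$, apply Lemma~\ref{lem:stair} with the pairs $(p,r)=(h_t^C,h_t^{C+1})$, $t\ge j$, and with $X=E_j^{-1}/(Kh_j)$. Here $E_j^{-1}(s)=\min\{x\ge0:E_j(x)\ge s\}$. For $0\le m\le R$ put
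\[
\Psi_j^m(s)=\int_{[0,1]\cap(-\infty,s]}X^m\varrho,\qquad\beta_j^m(s)=\Psi_j^m(s-4)-\Psi_j^m(1)\Psi_j^0(s-5).
\]
The profile $\beta_j^m$ is $2$-Lipschitz and supported in $[4,6]$, and $\beta_j^0(5)=1$. If $\nu_j$ is the image of $\varrho\,ds$ under $E_j^{-1}$, then
\begin{equation}\label{eq:moments}
\Psi_j^m(E_j(x))=\int_{\xi\le x}\Bigl(\frac{\xi}{Kh_j}\Bigr)^m\,d\nu_j(\xi).
\end{equation}

In the next two lemmas, $\varphi_j$ is formed from profiles $\beta_j^m(s/a_j-z)$ with $z\in\Z$ and $a_j$ an amplitude, and is extended with period $\eta_j$ in each variable. We always take $C$ at least as large as the height of the inputs of the gate. By \eqref{eq:lattices} and the choice of $A$:
\begin{itemize}[leftmargin=3em]
\item[(G1)] Every element of $\LL_{j-1}$ is a period of $\varphi_j$.
\item[(G2)] If $t>j$ and the coordinates of $s$ lie in the input lattice $\LL_{t-1}$, then $\varphi_j(s+O(\eta_t))=\varphi_j(s)$. The values of the profiles there lie in $\LL_{t-1}$, with a larger height.
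\end{itemize}

\subsection{The inductive cutoff lemma}

A \emph{cutoff of range $(\alpha,\alpha')$} is a flat sequence $\tau_j$ with values in $[0,1]$ that equals $1$ on the level-$j$ sets $B^\alpha$ and vanishes outside the level-$j$ sets $B^{\alpha'}$. Cutoffs with consecutive ranges satisfy the hypothesis of (N), since at any point at most one of them differs from $0$ and $1$.

\begin{lemma}\label{lem:cutoff}
Let $a_j\le\eta_j^{2n}h_j$ be an amplitude, and let $\alpha+m_0\le M$. There is a cutoff $\tau$ of range $(\alpha,\alpha+m_0)$ with $\sum_ja_j\tau_j\in\cS_1$.
\end{lemma}

\begin{proof}
We prove the statement for the first $d$ coordinates, with $d$ in place of $n$ and $8^{d-1}$ in place of $m_0$. For $d=1$, take a simple function that steps up at the left end of $I_c^{\alpha+1}$ and down at the right end of $I_c^\alpha$. Then $\Lip(a_j\tau_j)\le2\eta_j$.

For the inductive step, let $x'$ denote the first $d-1$ coordinates and $x''$ the last one. Cut $(\alpha,\alpha+8^{d-1})$ into eight consecutive ranges of equal length. For each range take a cutoff in $x'$ and a cutoff in $x''$, both with amplitude $a_j/\eta_j^2$. This gives sixteen \emph{inputs} $S=\sum_jS_j\in\cS_1$. Divide them into four groups, each containing two inputs in $x'$ and two in $x''$. On one period define
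\[
\varphi_j(s)=\frac{a_j}{\eta_j}\beta_j^0\Bigl(\frac{\eta_j^2s}{a_j}+1\Bigr),\qquad\psi_j(s)=a_j\beta_j^0\Bigl(\frac{\eta_js}{a_j}+1\Bigr),
\]
each with the height appropriate to its inputs. Both are $2\eta_j$-Lipschitz. If group $g$ has inputs $S^1,\dots,S^4$, put
\[
Y_j^g=\D_{S^1}\D_{S^2}\D_{S^3}\D_{S^4}\varphi_j(0),\qquad Y^g=\sum_jY_j^g .
\]
Define $\tau_j$ by
\[
a_j\tau_j=\D_{Y^1}\D_{Y^2}\D_{Y^3}\D_{Y^4}\psi_j(0).
\]
The gates $\sum\varphi_j$ and $\sum\psi_j$ are Lipschitz, so $\sum a_j\tau_j\in\cS_1$.

Fix a point. Say that $x'$ is \emph{present} at level $t$ if it lies in a level-$t$ set $B^{\alpha+8^{d-1}}$ of its own coordinates, and \emph{absent} otherwise. Use the same words for $x''$. Call an input \emph{exceptional} at $t$ if $S_{<t}\notin\LL_{t-1}$. Call a group \emph{free} at $t$ if none of its inputs is exceptional. By (N), each of $x',x''$ has at most one exceptional input, and it has none when it is present. We have two facts.

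\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item If $g$ is free at $t$ and $j<t$, then $Y_j^g$ is unchanged when the inputs are replaced by $S_{<t}$, and $Y^g_j\in\LL_{t-1}$. Hence $Y^g\in\LL_{t-1}+O(\eta_t)$. This is (G2).
\item Suppose that one of $x',x''$ is absent at all levels in $[s,t)$. Then $\sum_{j\ge s}|Y_j^g|=O(\eta_t)$ for every $g$, and the sum is zero if $t=\infty$. If $g$ is free at $t$, then $Y_j^g=0$ for $s\le j<t$. Indeed, $g$ has an input in that variable that is not exceptional at $s$. This input equals $S_{<s}+S_{\ge t}$, and we apply (G1) and (1).
\end{enumerate}

On a block of level $t$, every group is free and every $S_{<t}$ is constant. So (1) and (G2) show that $\tau$ is flat.

Suppose both variables are present at level $j$. By (1) and (G1), we may delete the levels below $j$ from the arguments of $\varphi_j$ and $\psi_j$. In each fourfold difference, only the term with all four shifts can then be nonzero. Hence $0\le Y_j^g\le a_j/\eta_j$ and $0\le\tau_j\le1$. On $B^\alpha$, (G2) gives $Y_j^g=a_j/\eta_j$ and $\tau_j=1$.

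It remains to show that $\tau_j=0$ if one variable is absent at level $j$. For each variable take the first level $\ge j$ at which it is present. By symmetry, let these be $t_1$ for $x'$ and $t_0\le t_1$ for $x''$, so that $t_1>j$. Let $g_0$ be the group containing the input in $x'$ that is exceptional at $j$, or any group if there is none. Choose a group $g_1\ne g_0$ that is free at $j$. Then $Y_{<j}^{g_1}$ is a period of $\psi_j$. If $t_1=\infty$, fact (2) gives $Y^{g_1}=Y^{g_1}_{<j}$, and so $\tau_j=0$.

Let $t_1<\infty$. Every $g\ne g_0$ is free at $t_0$, so $Y_{<j}^g\in\LL_{t_0-1}$. Examine $t_1,t_2,\dots$ in turn, and stop at the first $t_i$ at which $g_0$ is free. One variable is present at $t_i$. If $g_0$ is not free there, then all other groups are free at $t_i$ and the other variable is absent. Let $t_{i+1}$ be the next level at which that variable is present. By (2) and induction, whenever we do not stop at $t_i$,
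\[
Y_s^g=0\qquad(g\ne g_0,\ j\le s<t_i).
\]
If the process never stops, or reaches $t_i=\infty$, then again $Y^{g_1}=Y^{g_1}_{<j}$ and $\tau_j=0$. If it stops at $t$, then (1) and (2) give
\[
Y^{g_0}\in\LL_{t-1}+O(\eta_t),\qquad Y^g=Y_{<j}^g+O(\eta_t)\quad(g\ne g_0).
\]
By (G2), we may discard the four errors in the definition of $\tau_j$. The shift $Y^{g_1}$ becomes a period, and $\tau_j=0$.
\end{proof}

\subsection{Reading a table}

A function of $B$ multiplied by a function supported in the boxes is understood box by box. We write $\mathbf e$ for the first basis vector of $\R^k$.

\begin{lemma}\label{lem:read}
Let $a_j\le\eta_j^{2n}h_j$ be an amplitude, let $\alpha+2m_0\le M$, and let $0\le m\le R$. Let $(W_j)$ be a flat $\R^k$-valued sequence with $|W_j|\le\eta_j^2$ whose sum has components in $\cS_k$. Suppose that $W_j=Ka_jz(B)$ on each level-$j$ set $B^{\alpha+m_0}$, with $z(B)\in\Z^k$. Let $s_j$ be as in one of two cases:
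\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $s_j\equiv1$;
\item $s_j$ is a simple function of a fixed coordinate $x_i$, takes values in $[0,1]$ and vanishes outside the level-$j$ intervals, and $W_j$ vanishes outside the level-$j$ boxes.
\end{enumerate}
Then there is a bounded flat sequence $\omega_j$ that equals $\Psi_j^m(s_j)$ on the sets $B^\alpha$, vanishes outside the sets $B^{\alpha+m_0}$, and vanishes wherever $s_j=0$, such that
\[
\sum_jT_j(z(B))\,\omega_j\in\cS_k\qquad\text{for all }T_j:\Z^k\to[-\eta_ja_j,\eta_ja_j].
\]
\end{lemma}

\begin{proof}
Take cutoffs $\tau,\tau'$ of ranges $(\alpha,\alpha+m_0)$ and $(\alpha+m_0,\alpha+2m_0)$ from Lemma~\ref{lem:cutoff}. Put
\[
S=\sum2a_j\tau_j,\qquad S'=\sum2a_j\tau_j',\qquad V=\sum(W_j+a_js_j\mathbf e).
\]
Let $\varphi_j$ be the $\eta_j$-periodic extension of
\[
\sum_{|Ka_jz|\le\eta_j^2}T_j(z)\,\beta_j^m\Bigl(\frac{\xi_1}{a_j}-Kz_1\Bigr)\prod_{p=2}^k\beta_j^0\Bigl(\frac{\xi_p}{a_j}-Kz_p+5\Bigr).
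\]
The summands have disjoint supports, so $\Lip(\varphi_j)=O(\eta_j)$. Thus the functions $F_j=\D_S\D_{S'}\varphi_j(V)$ have their sum in $\cS_k$. Let $\omega_j$ be $F_j$ computed with $T_j\equiv1$. It is flat by (G2).

We claim that $F_j(x)=0$ if $\tau_j(x)=0$. If $x$ lies in a box of some level above $j$, let $t$ be the first such level, and use (G2) to delete the levels $\ge t$ from $S,S',V$. So in all cases we may assume that $S=S_{<j}$ and $S'=S'_{\le j}$. If $x$ lies in a level-$j$ box, then $S$ is a period. Otherwise $S'=S'_{<j}$, and one of $S,S'$ is a period by (N). This proves the claim.

On $B^{\alpha+m_0}$ we delete the levels below $j$ by (G1). Only the summand $z(B)$ contributes, so $F_j=T_j(z(B))\omega_j$. If $s_j=0$, all arguments of $\beta_j^m$ are at most $4+O(\eta_{j+1}/a_j)$, so $\omega_j=0$.

On $B^\alpha$ the arguments of $\beta_j^m$ are $s_j$, $s_j+2$ and $s_j+4$, apart from levels above $j$. In case (a), those levels can be deleted by (G2). In case (b), they vanish unless $x_i$ lies in an interval of a higher level. If $t$ is the first such level, then the levels strictly between $j$ and $t$ vanish and $s_j(x_i)\in\LL_{t-1}$, so (G2) applies again. Hence $\omega_j=\beta_j^m(s_j+4)=\Psi_j^m(s_j)$.
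\end{proof}

\subsection{The partition of unity and the data}

\paragraph{Centres and types.}
Let $e_i=c_i\bmod K$, which is fixed by the colours. Put $x_i^0=e_i/(K-1)$ and $x_c=h_j(c+x^0)$. This point lies in the cell $c$. Since nonnegative powers of $K$ are congruent to $1$ modulo $K-1$,
\begin{equation}\label{eq:centres}
x_c-x^0\in Kh_j\Z^n .
\end{equation}
The \emph{type} of a level-$j$ box consists of the blocks containing its sides, its labels $t_i(c_i)$, and the integers
\[
\bigl\lfloor h_{j-1}^{-C}\bigl(\ell(x_c-x^0)-\tfrac12\bigr)\bigr\rfloor\qquad(\ell\in\mathcal L).
\]
Here $C$ is the final height; the heights produced below do not depend on how types are defined. The number of types is a bounded power of $1/h_{j-1}$. Mixed-radix notation therefore encodes the type as an integer $t(B)\in[0,1/\eta_j)$. This integer is a sum of boundedly many nonnegative integers, each a function of one $c_i$ or one $\ell(c)$.

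The maps $c_i$ and $\ell(c)$ are addresses $w$ of bounded step. For each of them, apply Lemma~\ref{lem:read}(a) with $m=0$, $\alpha=1+2m_0$, amplitude $a_j'=\eta_j^{2n+1}h_j$ and $W_j=Ka_j'w$. Combining the results gives a flat sequence $\tilde t_j=O(1/\eta_j)$ that is supported in the boxes and equals $t(B)$ on $B^{1+2m_0}$. Moreover,
\[
\sum_jKa_j\tilde t_j\in\cS_k\qquad\text{for every amplitude }a_j\le\eta_j^{2n+4}h_j .
\]
Call a sequence of coefficients $\kappa_j(B)$ \emph{tame} if it depends only on the type and is bounded by a fixed power of $1/h_{j-1}$. Only boundedly many powers will occur, so $|\kappa_j|\le1/\eta_j$.

\paragraph{The partition of unity.}
We apply Lemma~\ref{lem:read}(b) several times with $\alpha=1$, $a_j=\eta_j^{2n+4}h_j$ and $W_j=Ka_j\tilde t_j\mathbf e$. We use one profile height in all these applications and for all colours. This fixes the probability measure $\nu_j$ on $[0,\rho_j]$ in \eqref{eq:moments}. Define
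\begin{align*}
\Theta_j(x)&=\frac1{R!\,\lambda_j^R}\sum_{p=0}^R(-1)^p\binom Rp\int(x-p\lambda_j-\xi)_+^R\,d\nu_j(\xi),\\
\zeta_{j,c}(x)&=\prod_{i=1}^n\bigl[\Theta_j(x_i-c_ih_j)-\Theta_j(x_i-(c_i+1)h_j)\bigr].
\end{align*}
The function $\Theta_j$ is an average of translates of an integrated B-spline. It equals $0$ for $x\le0$ and $1$ for $x\ge(R+1)\lambda_j$, and its derivative of order $p\le R$ is $O(h_j^{-p})$. This proves Proposition~\ref{prop:table}(a) and shows that $\zeta_{j,c}$ is supported in $B^0$.

By \eqref{eq:moments} and the binomial formula, the $i$-th factor of $\zeta_{j,c}$ is a linear combination of the functions
\[
\Psi_j^m(E_j(x_i-z)),\qquad z\in\{c_ih_j+p\lambda_j,\ (c_i+1)h_j+p\lambda_j\},\quad0\le m,p\le R .
\]
The coefficients are polynomials in $y_i$ that do not depend on the level or the box. For each such function, let $s_j$ step up at $z$ and down at the right end of $I^1_{c_i}$. Lemma~\ref{lem:read}(b) gives a sequence $\omega_j$ that agrees with the function on $B^1$.

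For each $i$ we also apply the lemma with $m=0$ and with $s_j(x_i)$ a simple cutoff of range $(0,1)$. The product of these $n$ further sequences equals $1$ on the sets $B^0$ and vanishes outside the sets $B^1$. Collect all the sequences obtained into a vector $\boldsymbol\omega_j$. Then, on the whole of each box,
\[
y^\gamma\zeta_{j,c}=\Pi(y,\boldsymbol\omega_j),
\]
where $\Pi$ is a fixed polynomial, homogeneous of degree $2n$ in $\boldsymbol\omega_j$. Its degree in $y$ is less than $(n+1)R$. We take $\mathcal L$ from the outset to be large enough that its powers also span the homogeneous polynomials of these degrees; this choice still depends only on $n$ and $R$.

By polarization it now suffices to prove that
\begin{equation}\label{eq:goal}
\sum_j\alpha_{j,c}\,\ell(y)^q\,\ell'(\boldsymbol\omega_j)^{2n}\in\cS_k
\end{equation}
for $\ell\in\mathcal L$, $q<(n+1)R$, and $\ell'$ in a fixed finite set of integer linear forms.

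\paragraph{Two signals.}
Put $\epsilon_j=\eta_j^{2n+6}/K$ and
\[
u_j=Kh_j\epsilon_j\,\ell'(\boldsymbol\omega_j).
\]
By Lemma~\ref{lem:read}, $\sum\kappa_ju_j\in\cS_k$ for every tame $\kappa$.

Let $w$ be the address in Proposition~\ref{prop:table}(b), and let $a_j$ be the largest power of $K$ with $a_jD_j\le\eta_j^{2n+4}h_j$. Apply Lemma~\ref{lem:read}(a) with $m=0$, $\alpha=1+m_0$ and
\[
W_j=Ka_j(w/\eta_j+\tilde t_j\mathbf e).
\]
Its first summand has size $O(\eta_j^{2n+3})$ and Lipschitz constant $O(\eta_j^{2n+2})$, so the hypotheses hold. We obtain a flat sequence $\sigma_j$ that equals $1$ wherever $u_j\ne0$. Put
\[
v_j=\frac{\alpha_{j,c}}{\eta_j\epsilon_j^{2n}}\,\sigma_j .
\]
The vector $z(B)=w(c)/\eta_j+t(B)\mathbf e$ determines the address and the type, and hence $\alpha_{j,c}$. Since $D_j|\alpha_{j,c}|\le h_j^{1+\theta}$, for small $\delta$ the coefficient of $\sigma_j$ has modulus at most $\eta_j^2a_j$. Therefore $\sum\kappa_jv_j\in\cS_k$ for every tame $\kappa$. The coefficient also lies in $h_j^{R+1}\Z$, so $(u_j)$ and $(v_j)$ satisfy the hypothesis of (N).

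\begin{lemma}\label{lem:products}
For bounded $p,p'\ge0$ with $p+p'\ge1$, and for tame $\kappa$, we have $\sum_j\kappa_ju_j^pv_j^{p'}\in\cS_k$.
\end{lemma}

\begin{proof}
We use induction on $p+p'$; the case $p+p'=1$ is known. By symmetry let $p\ge1$, and put $U_j=\kappa_ju_j$. The product $Uu^{p-1}v^{p'}$ belongs to $\cS_k$. Write it as the telescoping sum of
\[
U_{\le j}u_{\le j}^{p-1}v_{\le j}^{p'}-U_{<j}u_{<j}^{p-1}v_{<j}^{p'} .
\]
This difference vanishes outside the level-$j$ boxes. The functions $U_{<j},u_{<j},v_{<j}$ are bounded and constant on level-$j$ blocks. So the difference is $\kappa_ju_j^pv_j^{p'}$ plus monomials in $u_j,v_j$ of smaller positive degree with tame coefficients. Subtract the sums of the latter.
\end{proof}

\subsection{The last gate}

Let $d=2n+q+1$. Put $\pi(s)=s^d$ if $d$ is even, and $\pi(s)=s^d-2^{1-d}s$ if $d$ is odd. Then $\pi(-1/2)=\pi(1/2)$. Let $\chi_j$ be the $Kh_j$-periodic function with
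\[
\chi_j(s)=\eta_jKh_j\,\pi\Bigl(\frac s{Kh_j}\Bigr)\qquad(|s|\le Kh_j/2).
\]
The gate $\chi=\sum\chi_j$ is Lipschitz. With $s=\ell(x-x^0)$, put
\[
F=\D_u\D_v\chi(s)\in\cS_k,\qquad F^{(j)}=\D_{u_{\le j}}\D_{v_{\le j}}\chi_{\le j}(s).
\]
Then $F^{(0)}=0$ and $F^{(j)}\to F$ uniformly.

Outside the level-$j$ boxes we have $u_j=v_j=0$, and one of $u_{<j},v_{<j}$ is a period of $\chi_j$ by (N). So $F^{(j)}=F^{(j-1)}$ there. On a level-$j$ box both are periods, and
\begin{equation}\label{eq:increment}
F^{(j)}-F^{(j-1)}=\D_{u_j}\D_{v_j}\chi_j(s)+\bigl[\D_{u_{\le j}}\D_{v_{\le j}}-\D_{u_{<j}}\D_{v_{<j}}\bigr]\chi_{<j}(s).
\end{equation}

Because $K$ is odd, the breakpoints of $\chi_i$ lie in $Kh_i(\Z+\frac12)=\frac12+Kh_i\Z$. So the breakpoints of $\chi_{<j}$, and of its translates by $u_{<j}$, $v_{<j}$ and $u_{<j}+v_{<j}$, lie in
\[
\tfrac12+\LL_{j-1}\subset Kh_j(\Z+\tfrac12).
\]
On the box we have $s=\ell(x_c-x^0)+Kh_j\ell(y)$. The first term is in $Kh_j\Z$ by \eqref{eq:centres}. Also $|\ell(y)|\le1/8$, and $u_j,v_j=O(\eta_jh_j)$. Hence no breakpoint is crossed, and the type of the box determines which polynomial pieces are used.

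The second term of \eqref{eq:increment} is thus a polynomial in $s,u_j,v_j$ of degree at most $d$, with tame coefficients, that vanishes when $u_j=v_j=0$. By Lemma~\ref{lem:products} and multiplication by powers of $s$, its sum over $j$ belongs to $\cS_k$. Subtracting this sum from $F$ leaves $\sum_j\D_{u_j}\D_{v_j}\chi_j(s)\in\cS_k$.

The same argument applies with $tu$ and $t'v$ in place of $u$ and $v$, for $t,t'\in\{0,\dots,d\}$. It gives
\[
\sum_j\eta_jKh_j\,\bigl(\D_{tu_j/(Kh_j)}\D_{t'v_j/(Kh_j)}\pi\bigr)(\ell(y))\in\cS_k .
\]
This expression is a polynomial in $t,t'$ of degree at most $d$. By interpolation, each of its coefficients belongs to $\cS_k$. The coefficient of $t^{2n}t'$ is
\[
\frac{d!}{(2n)!\,q!}\sum_j\eta_jv_j\Bigl(\frac{u_j}{Kh_j}\Bigr)^{2n}\ell(y)^q=\frac{d!}{(2n)!\,q!}\sum_j\alpha_{j,c}\,\ell'(\boldsymbol\omega_j)^{2n}\ell(y)^q,
\]
because $\sigma_j=1$ wherever $u_j\ne0$. This is \eqref{eq:goal}, and Proposition~\ref{prop:table} is proved.\qed

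\section{Discussion}

\subsection{What is proved}

A class $\cH^\mu$ consists of Lipschitz superpositions of arity $k$ exactly when its smoothness exceeds both the Lipschitz bound and the entropy bound in every frequency direction. For $k=1$, one finite KAN shape with bounded Lipschitz product then represents the whole unit ball. Replacing its edges by linear splines on $G$ knots preserves the Lipschitz bounds and gives uniform error $O(1/G)$.

\subsection{Open questions}

\begin{itemize}[leftmargin=*]
\item \emph{Integer endpoints.} When $n/k$ is an integer, our counterexample lies in the Zygmund class $\cC^{n/k}$. We do not decide whether the smaller classical space $C^{n/k}$ is contained in $\cS_k$.
\item \emph{Size.} Our superpositions are very large, and their size grows as $r$ decreases to $n/k$. We do not know whether this growth is necessary.
\item \emph{Depth.} The construction uses more than two layers. It does not determine which classes admit the formula \eqref{eq:KA} with Lipschitz inner and outer functions and any finite number of terms.
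\end{itemize}

\end{document}
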